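# Tight Bounds for Nearest-Codeword Fingerprinting via Maximum-Entropy Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fingerprinting codes trace a pirated word to one of the users who produced it, and they underlie many lower bounds in differential privacy. Tardos' optimal code traces by weighting every column according to a secret bias. The code of Peter, Tsfadia and Ullman [PTU24] needs no weights: the codeword *nearest* to the pirated word belongs to a pirate. However, their code is longer by logarithmic factors.

In this work, we ask whether tracing by distance alone has an inherent cost, and show that it does. For $N$ users, $n$ pirates and error probability $\beta$, we prove the following:

1. The optimal length of a binary code traced by the nearest codeword is $\Theta(n^2\log n\cdot\log(N/\beta))$, whenever $\beta\le 1/\mathrm{poly}(N)$ or $N\ge 4^n$. This is a $\log n$ factor longer than Tardos' code and a $\log n$ factor shorter than previously known. The lower bound holds for every distribution over codebooks.
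2. The $1/\log n$ in the strong fingerprinting lemma of [PTU24] cannot be improved by any choice of the bias distribution.
3. Over an alphabet of size $r$, with $\log^2 n\lesssim r\lesssim n$, the best nearest-codeword rate of bias-based codes is $\Theta\big(r/(n^2\log^2(n/r))\big)$.

Our main tool is a collusion attack that fits a maximum-entropy product distribution to the pirates' codewords, together with a leave-one-out bound for this attack that assumes nothing about the codewords.

## 1 Introduction

A fingerprinting code [BS98] gives each of $N$ users a codeword $x_i\in\{-1,1\}^d$. A coalition of at most $n$ pirates combines its codewords into a word $q$. The only restriction is the *marking assumption*: in a column where all the pirates hold the same symbol, $q$ must hold that symbol. The goal is to identify a pirate from $q$. Bun, Ullman and Vadhan [BUV14] showed that short codes imply lower bounds for differentially private algorithms.

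**Tracing by Distance.** The simplest tracing rule accuses the user whose codeword is closest to $q$. In the language of privacy, this rule asks whether a released statistic is closer to some member of the dataset than to every non-member. It fails for uniformly random codewords, since the product of three codewords is uncorrelated with each of them. Tardos [Tar08] achieves length $O(n^2\log(N/\beta))$ using a different rule, in which agreement on a rare symbol counts for much more than agreement on a common one.

Peter, Tsfadia and Ullman [PTU24] found a distribution of column biases for which no weights are needed. Their tracer compares $\langle x_i,q\rangle$ with a threshold that is common to all users. With high probability some pirate passes the threshold and no innocent user does, so the nearest codeword is guilty.

**The Logarithmic Loss.** Their *strong fingerprinting lemma* guarantees a correlation of only $\Omega(1/\log n)$ per column, and the resulting code is longer than Tardos' by a factor of $\log^2 n$. This loss could be due to the analysis, to the choice of biases, or to the use of independent entries. We therefore ask whether *any* binary code of optimal length can be traced by distance alone. We show that the answer is no: exactly one of the two logarithms is necessary.

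### 1.1 Our Results

#### 1.1.1 Main Results

**Definition 1.1 (Nearest-Codeword Code).** For a codebook $X=(x_1,\dots,x_N)\in\{-1,1\}^{N\times d}$, let $\mathsf{Nearest}(X,q)$ be a user whose codeword has minimum Hamming distance from $q$, with ties broken by any fixed rule. An *attack* by a coalition $S\subseteq[N]$ is a randomized map from $(x_i)_{i\in S}$ to a word $q$ with $q^j\in\{x_i^j: i\in S\}$ for all $j\in[d]$. A distribution over codebooks is an *$(N,n,\beta)$-nearest-codeword code* if for every $S$ with $1\le |S|\le n$ and every attack by $S$,
$$\Pr[\mathsf{Nearest}(X,q)\notin S]\le\beta .$$
We denote by $d^*(N,n,\beta)$ the minimum length $d$ of such a code.

The analysis of [PTU24] gives $d^*=O(n^2\log^2 n\cdot\log(N/\beta))$. We first show that their codebook does better.

**Theorem 1.2 (Our upper bound).** $d^*(N,n,\beta)\le\lceil 16\,n^2\ln(5n)\ln(N/\beta)\rceil$.

Our main results are two matching lower bounds. They make no independence assumption, so they also cover padded, permuted, concatenated and expurgated codes. Below, $c,C,n_0>0$ are absolute constants.

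**Theorem 1.3 (Our lower bound for small error).** If $N\ge n\ge n_0$ and $\beta\le n^{-C}$, then $d^*(N,n,\beta)\ge c\,n^2\ln n\cdot\ln(1/\beta)$.

**Theorem 1.4 (Our lower bound for many users).** If $n\ge n_0$ and $N\ge4^n$, then $d^*(N,n,1/3)\ge c\,n^2\ln n\cdot\ln N$.

The *capacity* of a class of codes is the supremum of the rates $R$ at which $\lceil e^{Rd}\rceil$ users can be served with error tending to $0$ as $d\to\infty$.

**Corollary 1.5.** Let $N\ge n\ge n_0$ and $\beta\le 1/3$. If $\beta\le\min\{1/N,n^{-C}\}$ or $N\ge4^n$, then
$$d^*(N,n,\beta)=\Theta\big(n^2\log n\cdot\log(N/\beta)\big).$$
In particular, the nearest-codeword capacity is $\Theta(1/(n^2\log n))$.

For comparison, the capacity with an unrestricted tracer is $\Theta(1/n^2)$ [Tar08, AT09]. The regime relevant to privacy is $N=n+1$ and $\beta=n^{-C}$. There the optimal length is $\Theta(n^2\log^2 n)$, strictly between the $O(n^2\log n)$ of Tardos and the $O(n^2\log^3 n)$ of [PTU24].

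The lower bounds also apply to any tracer that accuses all users whose inner product with $q$ exceeds a common threshold, even if the threshold depends on $q$ and on secret information. Indeed, if such a tracer accuses a pirate and no innocent user, then the nearest codeword is guilty. We do not determine $d^*$ outside the range of Corollary 1.5.

#### 1.1.2 Optimality of the Strong Fingerprinting Lemma

For $p\in[-1,1]$, we write $x_{1\ldots n}\sim p$ when $x_1,\dots,x_n$ are independent signs of mean $p$.

**Fact 1.6 (Strong fingerprinting lemma [PTU24]).** Let $\rho$ be the distribution with density $\frac{1}{(1-p^2)\ln(5n)}$ on $|p|\le1-\frac2{5n+1}$. Every $f:\{-1,1\}^n\to[-1,1]$ with $f(1,\dots,1)=1$ and $f(-1,\dots,-1)=-1$ satisfies
$$\mathbb E_{p\sim\rho,\;x_{1\ldots n}\sim p}\Big[f(x)\sum_{i=1}^n(x_i-p)\Big]\ge\frac1{\ln(5n)} .$$

Let $H_m=\sum_{i=1}^m 1/i$. A single function shows that no other distribution improves this by more than a factor of $2+o(1)$.

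**Proposition 1.7.** Let $f(x)=(H_a-H_{n-a})/H_n$, where $a$ is the number of $1$'s in $x$. Then $f$ satisfies the conditions of Fact 1.6, and for every $p\in[-1,1]$,
$$\mathbb E_{x_{1\ldots n}\sim p}\Big[f(x)\sum_{i=1}^n(x_i-p)\Big]\le \frac 2{H_n}.$$

#### 1.1.3 Larger Alphabets

Definition 1.1 extends verbatim to an alphabet $[r]$. A code is *bias-based* if every column independently draws a probability vector $p$ from a prior $\mu$, and then draws its entries independently from $p$. The codes of [Tar08, PTU24] have this form. In the capacity of this class, $\mu$ is held fixed as $d\to\infty$.

**Theorem 1.8 (Our bounds for larger alphabets).** Let $20\le r\le n/200$ and $\ell=\ln(n/r)$.

1. There is a bias-based $(N,n,\beta)$-nearest-codeword code over $[r]$ of length $O\big(\frac{n^2\ell^2}{r}\ln(N/\beta)\big)$, whose prior depends only on $n$ and $r$.
2. The nearest-codeword capacity of bias-based codes over $[r]$ is $O\big((1+r/\ell^2)/n^2\big)$.

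Hence this capacity is $\Theta(r/(n^2\ell^2))$ when $r\ge\ell^2$. We do not know whether the second part holds for arbitrary codes.

### 1.2 Related Work

Tracing by the number of agreements goes back to Chor, Fiat, Naor and Pinkas [CFNP00], whose secret scheme has length $O(n\log(N/\beta))$ over an alphabet of size $\Theta(n)$. Theorem 1.8 recovers this length at $r=\Theta(n)$. The zero-error variant, known as a traceability code, requires an alphabet larger than $n$ [SSW01].

Lin, Shahmohammadi and El Gamal [LSE09] studied minimum-distance tracing for unbiased random and linear binary codes. Under the marking assumption they obtained a positive rate for two pirates, and gave an attack by three. The inner-product test used in [PTU24] is due to Dwork et al. [DSSUV15].

The known lower bounds on the length of general codes [Tar08, ABD08] hold for every tracer, so they cannot exceed the length of Tardos' code. To our knowledge, no larger bound was known for tracing by distance.

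Our proofs borrow several ideas:

- A smoothed vote, analyzed through Rényi divergence, is the method of Tardos' lower bound [Tar08].
- The equalizing property of maximum entropy is classical [Top79].
- Our leave-one-out lemma is in the spirit of the bounds for support vector machines in [VC00].
- The stability of greedy matching under vertex deletion is familiar from online matching [BM08].
- The prior in Theorem 1.8 is the Pitman–Yor process with a uniform base measure, as used in language modeling [Teh06].

### 1.3 Paper Organization

Section 2 outlines the lower bounds, and Section 3 collects notation and known facts. Section 4 proves Theorem 1.2 and Proposition 1.7. Section 5 develops the maximum-entropy attack, which Section 6 uses to prove Theorems 1.3 and 1.4. Section 7 proves Theorem 1.8.

## 2 Our Technique

This section is an informal overview. Let $k=\ln(1/\beta)$.

### 2.1 Proof for Bias-Based Codes

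Suppose the pirates choose each $q^j$ with mean $f(x^j)$, for the function $f$ of Proposition 1.7. In expectation, a pirate's score $\langle x_i,q\rangle$ exceeds an innocent user's score by only $G\approx d/(n\log n)$.

The function $f$ is far from $\pm1$ unless the column is nearly unanimous, so the attack is also noisy. For two users at distance $v$, the difference of scores has variance about $v$. The innocent user therefore wins with probability about $e^{-G^2/v}$.

Finally, Tardos' argument shows that no tracer can tell apart users at distance $v\ll n^2k$. Thus $G^2\gtrsim vk\gtrsim n^2k^2$, which gives $d\gtrsim n^2k\log n$.

### 2.2 Proof for General Codes

The argument above controls the *average* pirate, while the tracer only needs the *nearest* one. In a general code the pirates' scores may be far apart, and the top-scoring pirate may be precisely the one with an unusually large influence on $q$.

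To handle this, the pirates reweight themselves. They pick the point in the convex hull of their codewords whose product distribution has maximum entropy, and apply a logarithmic map to that point. All pirates with positive weight then have *the same* expected score. Pirates with weight zero may score higher, but they have no influence on $q$. If one of them is accused, the other pirates could have framed that user on their own. We then show that most users, when left out, fall below the common score by only $O(d/(n\log n))$.

For Theorem 1.3 we distinguish two cases. If many users have a close neighbor, then one user can impersonate its neighbor in a vote. Otherwise, the pirates tilt $q$ slightly toward the pirate closest to the victim. A change of measure turns this into a tilt toward the victim, who then beats all pirates of positive weight at once.

For Theorem 1.4 the same dichotomy is applied to the whole codebook, and Sudakov minoration replaces the tilt.

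## 3 Preliminaries

### 3.1 Notations

Subscripts index users and superscripts index columns. We write $\mathrm{Ham}$ for Hamming distance. Since $\langle x,q\rangle=d-2\,\mathrm{Ham}(x,q)$, the nearest codeword is the one with the largest inner product. When $X$ is fixed we write $\mathsf{Nearest}(q)$. For $y\in[-1,1]^d$, let $\mathcal B(y)$ be the product distribution on $\{-1,1\}^d$ with mean $y$. We abbreviate $S\setminus\{i\}$ to $S-i$.

### 3.2 Known Facts

For distributions on a finite set, let $R(\mathcal Q\|\mathcal P)=\sum_q\mathcal Q(q)^2/\mathcal P(q)$.

**Fact 3.1 (Change of measure).** For every event $E$, the Cauchy–Schwarz inequality gives $\mathcal Q(E)^2\le R(\mathcal Q\|\mathcal P)\cdot\mathcal P(E)$. The quantity $R$ is multiplicative over independent coordinates. For Bernoulli distributions with parameters $a$ and $b$ it equals $1+\frac{(a-b)^2}{b(1-b)}$.

**Fact 3.2 (Bounded differences [McD89]).** Let $F$ be a function of $m$ independent variables, each of which can change $F$ by at most $b$. Then $\Pr[F\ge\mathbb EF+t]$ and $\Pr[F\le\mathbb EF-t]$ are both at most $e^{-2t^2/(mb^2)}$.

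**Fact 3.3 (Sudakov minoration for signs [Tal21, Section 6.4]).** There is a constant $c_0>0$ with the following property. If $t_1,\dots,t_M\in[-1,1]^m$ have pairwise Euclidean distances at least $a$, and $\varepsilon$ is uniform in $\{-1,1\}^m$, then $\mathbb E\max_i\langle\varepsilon,t_i\rangle\ge c_0\min\{a\sqrt{\ln M},a^2\}$.

**Fact 3.4 ([DSSUV15, Lemma 5]).** For $f:\{-1,1\}^n\to\mathbb R$ and $g(p)=\mathbb E_{x_{1\ldots n}\sim p}f(x)$, it holds that $\mathbb E_{x_{1\ldots n}\sim p}[f(x)\sum_i(x_i-p)]=(1-p^2)g'(p)$.

## 4 The Strong Fingerprinting Lemma, Revisited

### 4.1 One Dimension

*Proof of Proposition 1.7.* View $f$ as a function of $a$. It increases from $f(0)=-1$ to $f(n)=1$, with increments
$$f(a)-f(a-1)=\frac1{H_n}\cdot\frac{n+1}{a(n+1-a)}.$$
Let $s=(1+p)/2$. By Fact 3.4, the expectation equals
$$2n\sum_{a=1}^n\big(f(a)-f(a-1)\big)\binom{n-1}{a-1}s^a(1-s)^{n+1-a}=\frac2{H_n}\sum_{a=1}^n\binom{n+1}as^a(1-s)^{n+1-a}\le\frac2{H_n}.\qquad\square$$

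### 4.2 Increasing the Dimension

The saving over [PTU24] comes from the observation that the variance of a column, like its correlation, is only $O(1/\log n)$. We use exponential moments as in [Tar08].

*Proof of Theorem 1.2.* Use the bias-based code with prior $\rho$. Fix a coalition of size $m\le n$, with average codeword $\bar x$, and an innocent user with codeword $z$. If this user is accused, then $\langle q,\bar x-z\rangle\le0$.

Let $t=1/(8n)$. Given the coalition's codewords, the entries $z^j$ are independent of each other and of $q$, and the law of $z^j$ depends only on the coalition's $j$th column. Maximizing over the permitted value of $q^j$ in each column gives
$$\Pr[\langle q,\bar x-z\rangle\le0]\le\Big(\max_f\mathbb E\,e^{-tD_f}\Big)^d,\qquad D_f=f(x^1)(\bar x^1-z^1).$$
Here $f:\{-1,1\}^m\to\{-1,1\}$ ranges over the functions that respect unanimous inputs.

Apply Fact 1.6 to $f$, viewed as a function of $n$ inputs that ignores the last $n-m$. This gives $\mathbb ED_f\ge1/(n\ln(5n))$. Moreover,
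$$\mathbb ED_f^2=(1+1/m)\,\mathbb E[1-p^2]\le4/\ln(5n).$$
Since $e^{-a}\le1-a+a^2$ for $|a|\le1$, we get $\mathbb Ee^{-tD_f}\le1-\frac1{16n^2\ln(5n)}$. A union bound over the innocent users completes the proof. $\square$

## 5 The Maximum-Entropy Attack

Throughout this section $n$ is sufficiently large. Let $\kappa=1-1/n$ and $L=\kappa\operatorname{artanh}\kappa\ge\frac13\ln n$. For $p\in[-1,1]^d$ define
$$\Phi(p)=\sum_{j=1}^d\varphi(\kappa p^j),\qquad\varphi(u)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u).$$
This is $d\ln2$ minus the entropy of $\mathcal B(\kappa p)$. It is strictly convex, and $\nabla\Phi(p)^j=\kappa\operatorname{artanh}(\kappa p^j)$.

**Definition 5.1 (Maximum-Entropy Word).** Let $(x_i)_{i\in S}$ be a nonempty list of words, possibly with repetitions, and let $p_S$ minimize $\Phi$ over their convex hull. Define
$$y_S=\nabla\Phi(p_S)/L\in[-1,1]^d,\qquad\tau_S=\langle y_S,p_S\rangle,\qquad J_S=\{j:|y_S^j|\le1/2\}.$$

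If all the words hold $b$ in column $j$, then $y_S^j=b$. Hence sampling from $\mathcal B(y_S)$ is an attack, and it remains one if the coordinates in $J_S$ are modified.

By first-order optimality,
$$\langle y_S,x\rangle\ge\tau_S\quad\text{for every $x$ in the convex hull.}\tag{1}$$
Call $i\in S$ *tight* if $\langle y_S,x_i\rangle=\tau_S$, and *slack* otherwise. Write $p_S=\sum_i\pi_ix_i$ as a convex combination. Since $\sum_i\pi_i\langle y_S,x_i\rangle=\tau_S$, every slack $i$ has $\pi_i=0$. Therefore
$$i\text{ is slack}\implies p_{S-i}=p_S\text{ and }y_{S-i}=y_S.\tag{2}$$

**Definition 5.2 (Plausible Word).** Let $C_1=3\cdot10^4$ and $G=C_1d/(nL)$. A word $z$ is *plausible for $S$* if $\langle y_S,z\rangle\ge\tau_S-G$.

By (1), the words of $S$ are plausible for $S$. The next lemma is the main property of the attack.

**Lemma 5.3 (Leave-one-out).** For every list with $|S|\ge n/2$, there are at least $0.9|S|$ indices $i\in S$ such that $x_i$ is plausible for $S-i$.

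*Proof.* Write $p=p_S=\sum_i\pi_ix_i$, and let
$$\chi_i=\sum_j\frac{(x_i^j-p^j)^2}{1-(\kappa p^j)^2}.$$
Since $\sum_i\pi_i(x_i^j-p^j)^2=1-(p^j)^2$, we have $\sum_i\pi_i\chi_i\le d$. By two applications of Markov's inequality, at least $0.9|S|$ indices satisfy
$$\pi_i\le40/n\qquad\text{and}\qquad\pi_i\chi_i\le40d/n.\tag{3}$$
Fix such an index $i$, and let $\pi=\pi_i$. If $\pi=0$, then $p_{S-i}=p$ and we are done by (1). Otherwise $i$ is tight. Define
$$p'=p_{S-i},\quad g=\nabla\Phi(p),\quad g'=\nabla\Phi(p'),\quad\tilde p=\frac{p-\pi x_i}{1-\pi},\quad w=\tilde p-p,\quad\Delta=p'-p.$$
The point $\tilde p$ lies in the convex hull of $S-i$, and $w=\pi(\tilde p-x_i)=\frac\pi{1-\pi}(p-x_i)$.

We use three relations. Tightness gives $\langle g,w\rangle=0$. Inequality (1) for $S-i$ gives $\langle g',p'-\tilde p\rangle\le0$. Inequality (1) for $S$ gives $\langle g,\Delta\rangle\ge0$. The first two imply
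$$\pi\langle g',p'-x_i\rangle\le\pi\langle g',\tilde p-x_i\rangle=\langle g'-g,w\rangle.$$
Since $p'-\tilde p=\Delta-w$, the three together imply $\langle g'-g,w-\Delta\rangle\ge0$. Adding these and applying the mean value theorem,
$$\pi\langle g',p'-x_i\rangle\le\langle g'-g,2w-\Delta\rangle=\sum_j\frac{\kappa^2\,\Delta^j(2w^j-\Delta^j)}{1-(\kappa\xi^j)^2},\tag{4}$$
where $\xi^j$ lies between $p^j$ and $p'^j$.

The $j$th term of (4) is positive only if $|\Delta^j|\le2|w^j|\le4\pi$. In that case, since $1-(\kappa\xi^j)^2\ge1/n$,
$$1-(\kappa p^j)^2\le1-(\kappa\xi^j)^2+8\pi\le(1+8\pi n)\big(1-(\kappa\xi^j)^2\big).$$
Also $\Delta^j(2w^j-\Delta^j)\le(w^j)^2$. Dividing (4) by $\pi$ and using (3), we conclude that
$$L\big(\tau_{S-i}-\langle y_{S-i},x_i\rangle\big)=\langle g',p'-x_i\rangle\le\frac{1+8\pi n}{(1-\pi)^2}\,\pi\chi_i\le321\cdot2\cdot\frac{40d}n\le LG.\qquad\square$$

We next show that plausible words differ mostly in columns where the attack is noisy.

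**Lemma 5.4.** Two words that are plausible for $S$ differ in at most $4d/L$ columns outside $J_S$.

*Proof.* Drop the subscript $S$. Since $(1-u)\operatorname{artanh}u\le1$ on $[0,1)$,
$$\|y\|_1-\tau=\sum_j|y^j|(1-|p^j|)\le d/L.$$
Hence a plausible $z$ satisfies $\|y\|_1-\langle y,z\rangle\le d/L+G\le2d/L$. Every column contributes a nonnegative amount to the left side. A column $j\notin J$ with $z^j\ne\operatorname{sign}(y^j)$ contributes more than $1$. So each of the two words differs from $\operatorname{sign}(y)$ in at most $2d/L$ columns outside $J$. $\square$

## 6 Lower Bounds

Let $\eta>0$ be a sufficiently small absolute constant, and let $n$ be sufficiently large given $\eta$. The constants $c_0,C_1,C_2,C_3$ do not depend on $\eta$. In both proofs we choose $k$ with $\eta k\ge32\ln n$, and assume toward a contradiction that
$$d\le\eta^2n^2k\ln n.$$
Set $v=\eta n^2k$. The assumption implies
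$$G\le3C_1\eta^2nk,\qquad4d/L\le v/4,\qquad d/n^3\le\eta k.\tag{5}$$

### 6.1 Voting with Close Codewords

For $t\in[0,1]$, let
$$\psi(t)=\frac{(t-\frac14)_+^3}{(t-\frac14)_+^3+(\frac34-t)_+^3}.$$

> **Algorithm 6.1 ($\mathsf{Vote}$ and $\mathsf{Vote}^+$).**
>
> Input: A list $Z$ of at least $n/8$ words.
>
> Operation: Independently for each column $j$:
> 1. Let $a=\psi(t)$, where $t$ is the fraction of $1$'s in the column.
> 2. ($\mathsf{Vote}^+$ only.) If the column is not unanimous, clip $a$ to $[n^{-3},1-n^{-3}]$.
> 3. Set $q^j=1$ with probability $a$, and $q^j=-1$ otherwise.

Both algorithms respect unanimous columns.

**Lemma 6.2.** If $Z'$ is obtained from $Z$ by replacing one word with a word at distance at most $v$ from it, then $R(\mathsf{Vote}(Z)\|\mathsf{Vote}^+(Z'))\le e^{C_2\eta k}$.

*Proof.* Suppose a column is unanimous in $Z'$. Then it has at most one dissenting entry in $Z$, and both algorithms output the same constant.

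For any other column, let $a$ and $b$ be the two probabilities of outputting $1$. By symmetry assume $b\le1/2$, and recall that $b\ge n^{-3}$. If the column is the same in $Z$ and $Z'$, then $|a-b|\le n^{-3}$, so $\frac{(a-b)^2}{b(1-b)}\le2n^{-3}$.

At most $v$ columns remain. The denominator of $\psi$ is at least $1/32$, so $\psi^{1/3}$ is Lipschitz. Hence $|a^{1/3}-b^{1/3}|=O(1/n)$. As $b^{1/3}\ge1/n$, this gives $|a-b|=O(b^{2/3}/n)$, and thus $\frac{(a-b)^2}{b(1-b)}=O(1/n^2)$.

By Fact 3.1 and (5), $\ln R=O(v/n^2+d/n^3)=O(\eta k)$. $\square$

### 6.2 Proving Theorem 1.3 (Small Error)

Let $k=\ln(1/\beta)$ and $C=32/\eta$. All coalitions in this proof are subsets of $[n]$.

For $T\subseteq[n]$, scan the pairs of users of $T$ in lexicographic order. Match a pair if both users are still unmatched and their codewords are at distance at most $v$. Let $W(T)$ be the set of matched users.

**Claim 6.3.** For every $u\in[n]$, the sets $W([n])$ and $W([n]-u)\cup\{u\}$ differ in exactly one element. If $u\notin W([n])$, then $W([n]-u)=W([n])$.

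*Proof.* Run the two scans in parallel, treating $u$ as already matched in the second. Initially the two sets differ only in $u$. Suppose they differ only in $w$. The scans then act differently only on a pair $\{w,w'\}$ that one of them matches, and after that the sets differ only in $w'$. If the first scan never matches $u$, the scans never act differently. $\square$

We use the following list of attacks, which does not depend on the codebook. Whenever a description is inapplicable, the coalition outputs one of its codewords.

> **Algorithm 6.4 (The attacks).**
>
> Parameters: A coalition $T\subseteq[n]$ with $|T|\ge n-2$, a pirate $i\in T$, and one of the following options.
> 1. Output $\mathsf{Vote}$ of the codewords of $W(T)$.
> 2. (For $T=[n]-u$, with a parameter $w\in[n]$.) Output $\mathsf{Vote}^+$ of the codewords of $(W(T)\cup\{u\})\,\triangle\,\{w\}$, using $x_i$ in place of $x_u$.
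> 3. (With a parameter $s\in\{2^{-2},\dots,2^{-n}\}$.) Sample from $\mathcal B(y_T+s\,x_i|_{J_T})$. Here $x|_J$ denotes $x$ with the coordinates outside $J$ set to $0$.

There are at most $n^5$ attacks in the list. An attack *succeeds* if $\mathsf{Nearest}(q)\notin T$.

**Claim 6.5.** For every fixed codebook, some attack in the list succeeds with probability at least $e^{-C_3\eta k}/(4n^2)$, where $C_3=\max\{C_2,40\}$.

We first deduce the theorem.

*Proof of Theorem 1.3.* Average Claim 6.5 over the codebook. Some fixed attack then succeeds with probability at least
$$\frac{e^{-C_3\eta k}}{4n^7}\ge e^{-(C_3+1)\eta k}>e^{-k}=\beta,$$
a contradiction. $\square$

*Proof of Claim 6.5.* Let $W=W([n])$. We consider two cases.

**Case 1: $|W|\ge n/4$.** Let $\mathcal Q$ be the distribution of $\mathsf{Vote}$ on $W$. If $\mathcal Q(\mathsf{Nearest}\notin[n])\ge1/2$, then Option 1 with $T=[n]$ suffices. Otherwise some $u\in[n]$ has $\mathcal Q(\mathsf{Nearest}=u)\ge1/(2n)$. Let $T=[n]-u$.

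If $u\notin W$, then Option 1 samples from $\mathcal Q$ by Claim 6.3. If $u\in W$, let $i$ be the partner of $u$ in the matching, and let $w$ be the element given by Claim 6.3. Option 2 then runs $\mathsf{Vote}^+$ on $W$ with $x_u$ replaced by $x_i$. By Lemma 6.2 and Fact 3.1, user $u$ is accused with probability at least $e^{-C_2\eta k}/(4n^2)$.

**Case 2: $|W|<n/4$.** The unmatched users are at pairwise distance more than $v$. So every matched user is within distance $v/2$ of at most one of them. It follows that more than $n/2$ users are at distance more than $v/2$ from all other users of $[n]$. By Lemma 5.3, one such user $u$ has a codeword $z=x_u$ that is plausible for $S=[n]-u$.

Write $y=y_S$ and $J=J_S$. For a tight $i\in S$, let $h_i$ be the number of columns of $J$ in which $x_i$ and $z$ differ. By Lemma 5.4 and (5),
$$h_i\ge v/4\qquad\text{and}\qquad\mathrm{Ham}(x_i,z)\le2h_i.$$
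Let $i^*$ be a tight user minimizing $h_i$, and let $h=h_{i^*}$. Since $v/4\le h\le d$, there is a permitted value $s$ with $\eta k\le s^2h\le4\eta k$. By (5), $sh\ge\sqrt{\eta kh}\ge\eta nk/2\ge G$. Define
$$\mathcal P=\mathcal B(y+s\,x_{i^*}|_J),\qquad\mathcal Q=\mathcal B(y+s\,z|_J).$$

Let $E$ be the event that $\langle q,z-x_i\rangle>0$ for every tight $i$. Under $\mathcal Q$, this inner product has mean at least $2sh_i-G\ge sh_i$. It is a sum of at most $2h_i$ independent terms in $[-2,2]$. By Fact 3.2, it is nonpositive with probability at most $e^{-s^2h_i/16}\le n^{-2}$. Hence $\mathcal Q(E)\ge1/2$.

The distributions $\mathcal P$ and $\mathcal Q$ differ in exactly $h$ columns. In each of them, the probabilities of $1$ differ by $s$ and lie in $[1/8,7/8]$. By Fact 3.1,
$$\mathcal P(E)\ge\tfrac14e^{-10s^2h}\ge\tfrac14e^{-40\eta k}.$$

On $E$, the accused user is either outside $S$ or is one of fewer than $n$ slack users. One of these alternatives has $\mathcal P$-probability at least $\mathcal P(E)/n$. If it is the first, use Option 3 with $T=S$ and pirate $i^*$. If it is a slack user $u'$, use Option 3 with $T=S-u'$ and pirate $i^*$. By (2), this coalition also samples from $\mathcal P$. $\square$

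### 6.3 Proving Theorem 1.4 (Many Users)

*Proof of Theorem 1.4.* Let $k=\ln N\ge n$ and $m=\lfloor n/2\rfloor$. Fix a codebook, and draw users $u_1,\dots,u_{2m}$ independently and uniformly from $[N]$. Let $S$ be the list of codewords of $u_1,\dots,u_m$, and let $A$ be the set of users whose codewords are plausible for $S$. Consider two attacks.

- **Attack I.** The coalition $\{u_1,\dots,u_m\}$ samples from $\mathcal B(y_S)$.
- **Attack II.** The coalition $\{u_1,\dots,u_{2m}\}$ computes $W=\{i>m:u_i\in A\}$, which requires only its own codewords. If $|W|\ge n/8$, it outputs $\mathsf{Vote}((x_{u_i})_{i\in W})$. Otherwise it outputs $x_{u_1}$.

We show that the two success probabilities sum to more than $2/3$. Averaging over the codebook and then fixing $u_1,\dots,u_{2m}$ gives the desired contradiction.

Apply Lemma 5.3 to the codewords of $u_1,\dots,u_{m+1}$. By symmetry, $\mathbb E|A|\ge0.9N$, and therefore $\Pr[|A|\ge N/2]\ge0.8$. Let $P$ be a maximal subset of $A$ with pairwise distances more than $v$, chosen as a function of $S$. Define the events
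$$E_1=\{|P|>N^{1/4}\},\qquad E_2=\{|P|\le N^{1/4}\text{ and }|A|\ge N/2\}.$$
Then $\Pr[E_1]+\Pr[E_2]\ge0.8$.

**Analysis of Attack I.** Fix $S$ for which $E_1$ holds, and drop the subscript $S$. For $j\in J$, generate $q^j$ as follows: with probability $1/2$ take a uniform sign $\varepsilon^j$, and otherwise take an independent sign of mean $2y^j$. Setting $\varepsilon^j=0$ outside $J$, we have $\mathbb E[q-y\mid\varepsilon]=\varepsilon/2$.

By Lemma 5.4 and (5), the codewords of $P$, restricted to $J$, have pairwise Euclidean distances at least $\sqrt v$. Jensen's inequality and Fact 3.3 give
$$\mathbb E\max_{u\in P}\langle q-y,x_u\rangle\ge\tfrac{c_0}2\min\{\sqrt{vk/4},\,v\}=4\Lambda,\qquad\text{where }\Lambda=\tfrac{c_0}{16}\sqrt\eta\,nk.$$
By (5), $G\le\Lambda$. Moreover, $\Lambda^2/d=\Omega(k/\ln n)=\Omega(n/\ln n)$. By Fact 3.2 and a union bound, the following both hold with probability at least $0.99$:

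- Some $u\in P$ has $\langle q,x_u\rangle\ge\tau-G+3\Lambda\ge\tau+2\Lambda$.
- Every tight pirate has score at most $\tau+\Lambda$.

In that case no tight pirate is accused.

Now let $S$ be random again. By (2), the probability that position $i$ is slack and $u_i$ is accused is at most
$$\Pr_{q\sim\mathcal B(y_{S-i})}[\mathsf{Nearest}(q)=u_i]=1/N,$$
since this $q$ is independent of $u_i$. So Attack I succeeds with probability at least $0.99\Pr[E_1]-n/N$.

**Analysis of Attack II.** Let $F$ be the event that $E_2$ holds and $|W|\ge n/8$. By Fact 3.2, $\Pr[F]\ge0.99\Pr[E_2]$. For each position $i$, we bound the probability that $F$ holds and $u_i$ is accused.

First suppose $i\notin W$. For each fixed set of positions $W_0\not\ni i$, the vote of $W_0$ is independent of $u_i$. A union bound over $W_0$ bounds this contribution by $2^m/N$.

Next suppose $i\in W$. Fix the users at all other positions so that $F$ holds when $u_i\in A$. Let $\mathcal Q_u$ be the distribution of the vote when $u_i=u\in A$. By the maximality of $P$, we can partition $A$ into cells $(A_w)_{w\in P}$, where every user of $A_w$ is within distance $v$ of $w$. Let $\mathcal P_w$ be the distribution of $\mathsf{Vote}^+$ when $u_i=w$. By Lemma 6.2, Fact 3.1 and Cauchy–Schwarz,
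$$\frac1N\sum_{u\in A}\mathcal Q_u(\mathsf{Nearest}=u)\le\frac{N^{C_2\eta/2}}N\sum_{w\in P}\sum_{u\in A_w}\sqrt{\mathcal P_w(\mathsf{Nearest}=u)}\le\frac{N^{C_2\eta/2}}N\sqrt{N|P|}\le N^{-1/4}.$$
So Attack II succeeds with probability at least $0.99\Pr[E_2]-n(2^m/N+N^{-1/4})$.

Since $N\ge4^n$, the two success probabilities sum to at least $0.99\cdot0.8-o(1)>2/3$. $\square$

## 7 Larger Alphabets

In this section we prove Theorem 1.8. Recall that $20\le r\le n/200$ and $\ell=\ln(n/r)$.

### 7.1 The Code

Let $\sigma=1/(8\ell)$ and $\alpha=\sigma r/20$.

> **Algorithm 7.1 (Generating one column).**
> 1. Seat the users at tables, one at a time. Suppose $m$ users occupy $K_m$ tables. The next user joins a given table with $t$ occupants with probability $\frac{t-\sigma}{m+\alpha}$, and opens a new table with probability $\frac{\alpha+\sigma K_m}{m+\alpha}$.
> 2. Label each table with an independent uniform symbol from $[r]$. Each user receives the label of its table.

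The seating is an exchangeable random partition [Pit95]. By de Finetti's theorem, the resulting code is bias-based.

*Proof of Theorem 1.8, Part 1.* By exchangeability, we may take the pirates to be the first $m\le n$ users, and an innocent user to be the next one. Let $U=(\alpha+\sigma K_m)/r$. By induction on $m$,
$$\mathbb EU=\frac\alpha r\prod_{i=0}^{m-1}\Big(1+\frac\sigma{\alpha+i}\Big)\le\frac\sigma{20}\exp\Big(\frac\sigma\alpha+\sigma\ln\big(1+\tfrac n\alpha\big)\Big)\le\frac{e^2\sigma}{20}\le0.37\sigma.$$

Condition on the pirates' tables and labels in one column. Suppose the symbol $b$ is held by $c_b\ge1$ pirates. Then the innocent user's symbol $z$ equals $b$ with probability at most $(c_b-\sigma+U)/(m+\alpha)$.

Let $t=\ln(1+\alpha/n)$, so that $e^t-1\le te^t\le t(m+\alpha)/m$. For every such $b$, the conditional expectation of $\exp\big(t(\mathbb 1[z=b]-c_b/m)\big)$ is at most
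$$\exp\Big(-\frac{tc_b}m+(e^t-1)\frac{c_b-\sigma+U}{m+\alpha}\Big)\le\exp\Big(\frac tm(U-\sigma)\Big).$$
We have $0\le tU/m\le0.1$, so $e^{tU/m}\le1+1.1\,tU/m$. Hence the right side has expectation at most $e^{-t\sigma/(2n)}$.

As in the proof of Theorem 1.2, the innocent user agrees with $q$ at least as often as the average pirate with probability at most $e^{-dt\sigma/(2n)}$. Finally, $t\sigma/(2n)\ge\alpha\sigma/(4n^2)=\Omega(r/(n^2\ell^2))$. A union bound over the innocent users completes the proof. $\square$

### 7.2 The Attack

For $6r\le m\le n-2$, let $\lambda_m=\sum_{i=6r}^m1/i$, and let $\lambda=\lambda_{n-2}\ge\ell/2$. Define probabilities $\nu_m=\lambda_m/(mZ)$. The normalizing constant satisfies $\lambda^2/2\le Z\le\lambda^2$.

> **Algorithm 7.2 (Attacking one column).**
>
> Input: The pirates' symbols, in a uniformly random order $x_1,\dots,x_n$.
>
> Operation:
> 1. Draw $m\sim\nu$. Let $q'$ be uniform among the *distinct* symbols of $x_3,\dots,x_{m+2}$.
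> 2. Output $q=x_1$ if $x_1=x_2$, and $q=q'$ otherwise.

For a column with probability vector $p$, define the total advantage and the variance
$$\Gamma(p)=\sum_{i=1}^n\big(\Pr[q=x_i]-\mathbb E\,p_q\big),\qquad V(p)=\mathbb E[p_q(1-p_q)].$$

**Claim 7.3.** For every $p$, we have $\Gamma(p)\le(20+32\sqrt r/\lambda)\sqrt{V(p)}$ and $\Gamma(p)\le160\,rV(p)$.

*Proof of Theorem 1.8, Part 2.* Let $\Gamma$ and $V$ be the averages of $\Gamma(p)$ and $V(p)$ over the prior. If $V=0$, then all codewords coincide, so assume $V>0$. By Claim 7.3, $\Gamma/(nV)<1$. Fix $t$ with $\Gamma_+/(nV)<t<1$.

Let $n$ pirates apply Algorithm 7.2 to every column. By the law of large numbers, the following hold with probability $1-o(1)$ as $d\to\infty$:

- Every pirate agrees with the pirated word in $(\mathbb Ep_q+\Gamma/n+o(1))d$ columns.
- The averages of $p_q$ and $p_q(1-p_q)$ over the columns are $\mathbb Ep_q+o(1)$ and $V+o(1)$.

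Condition on such an outcome of the biases, the pirates' codewords and the pirated word. The innocent users then agree with the word independently, with probability $p_q$ in each column.

If this probability were $p_q+tp_q(1-p_q)$, a given innocent user would beat all the pirates with probability $1-o(1)$. By Fact 3.1, the true probability is at least $e^{-(t^2V+o(1))d}$. So the error tends to $1$ at every rate above $t^2V$.

Let $t$ decrease to $\Gamma_+/(nV)$. By Claim 7.3 and Jensen's inequality, every achievable rate is at most
$$\frac{\Gamma_+^2}{n^2V}=O\Big(\frac{1+r/\ell^2}{n^2}\Big).\qquad\square$$

*Proof of Claim 7.3.* Let $\omega=1-\sum_bp_b^2$ and $a=\sum_bp_b^2(1-p_b)$. If $\omega=0$, then $\Gamma(p)=0$, so assume $\omega>0$. Considering only the event $x_1=x_2$ and applying Cauchy–Schwarz,
$$V(p)\ge\sum_bp_b^3(1-p_b)\ge a^2/\omega\ge a^2.\tag{6}$$

Each of the indices $i=1,2$ contributes $a+\mathbb E[p_{q'}(\sum_bp_b^2-p_{q'})]$ to $\Gamma(p)$. This is at most $2a$, because $p_{q'}\le1-p_b$ for every $b\ne q'$.

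Let $K_m$ now denote the number of distinct symbols among the first $m$ of an infinite sequence of samples from $p$. The indices $i\ge3$ together contribute $\omega\sum_m\nu_mg_m$, where
$$g_m=m\,\mathbb E\Big[\frac{K_{m+1}-K_m}{K_m}\Big]\le\min\big\{2,\;2m\,\mathbb E[\ln K_{m+1}-\ln K_m]\big\}.$$
The bound $2$ holds because $K_{m+1}\le2K_m$, and $\mathbb E[(K_{m+1}-K_m)/K_{m+1}]\le1/(m+1)$ by symmetry.

Let $\theta=\sum_m\nu_m\mathbb E[1/K_m]\ge1/r$. Summation by parts gives
$$\sum_m\nu_mg_m\le\frac2Z\sum_m\frac1m\,\mathbb E\ln\frac r{K_m}=\frac{2\lambda}Z\sum_m\frac1{m\lambda}\Big(\ln\frac\lambda{\lambda_m}+\mathbb E\ln\frac{r\lambda_m}{\lambda K_m}\Big).$$
The weights $1/(m\lambda)$ sum to $1$. The terms $\ln(\lambda/\lambda_m)$ form a lower Riemann sum of $\int_0^1\ln(1/s)\,ds=1$. By Jensen's inequality, the remaining terms sum to at most $\ln(r\theta)$. Since $1+\ln x\le2\sqrt x$, we obtain
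$$\Gamma(p)\le4a+\omega\cdot\min\big\{2,\;8\sqrt{r\theta}/\lambda\big\}.\tag{7}$$

**Case 1: $\omega\le1/2$.** The largest entry $p_*$ of $p$ is at least $1/2$, and $\omega\le2(1-p_*)$. Hence $a\ge\omega/8$, and (7) gives $\Gamma(p)\le20a$. By (6), $a\le\min\{\sqrt{V(p)},8V(p)\}$. Both bounds follow.

**Case 2: $\omega>1/2$.** For $m\ge6r$, the symbols missed by $m$ samples have total mass more than $1/4$ with probability at most $2^r(3/4)^m\le e^{-r}\le1/(2r)$. Outside this event, the sum of $p_b(1-p_b)$ over the observed symbols is at least $\omega-1/4\ge1/4$. Therefore
$$V(p)\ge\frac\omega4\Big(\theta-\frac1{2r}\Big)\ge\frac\theta{16}\ge\frac1{16r}.$$
Together with (6) and (7), this gives $\Gamma(p)\le(4+32\sqrt r/\lambda)\sqrt{V(p)}$ and $\Gamma(p)\le6\le96\,rV(p)$. $\square$
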